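# Packing spheres in an intersection of balls beyond the semidefinite threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Drori and Teboulle showed that a semidefinite relaxation decides whether $n$ spheres of given radii fit in the intersection of $k$ balls in $\mathbb R^d$, provided that $n\le d-k+1$. We ask how far any efficient method can extend this range. The relaxation stays tight for one more sphere and can fail for two more. Nevertheless, for every fixed $k$ we give an exact polynomial-time algorithm for $n\le d-k+3$. For every fixed $k\ge3$, the problem is NP-hard when $n=d-k+4$. If $k$ is part of the input, it is NP-hard already when $n=d-k+3$, even for two unit spheres.

*Keywords:* Sphere packing; Quadratic matrix programming; Semidefinite relaxations; Equilibrium stresses; Computational complexity

## 1. Introduction

Packing spheres of prescribed radii in a container is a basic nonconvex quadratic feasibility problem. It is NP-hard already for disks in a disk [6], but becomes more manageable when the dimension $d$ is comparable to the number of spheres. For up to $2d$ congruent spheres in one ball, the optimal arrangements are known from the work of Rankin [13] and Kuperberg [10].

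Unequal radii and several containers were treated by Beck, Drori and Teboulle [2]. Given radii $\bar r_1,\dots,\bar r_n$ and $k$ balls in $\mathbb R^d$ with centers $c_j$ and radii $R_j$, their problem is to find $x_1,\dots,x_n\in\mathbb R^d$ such that

$$
\text{(SP)}\qquad \|x_l-c_j\|\le R_j-\bar r_l\quad\text{for all } l,j,\qquad \|x_l-x_m\|\ge \bar r_l+\bar r_m\quad\text{for all } l\ne m .
$$

Their semidefinite relaxation is feasible exactly when the spheres can be packed after the centers $c_j$ are embedded in a space of larger dimension. Using the rank bound of Barvinok and Pataki [1,12], they proved that it is tight when $n\le d-k+1$ [2, Proposition 4.2]. A short argument adds one sphere (Proposition 2.2), but the relaxation goes no further.

**Example 1.1** (*A rigid simplex*). Let $n\ge2$ and $n=d-k+3$. Take unit spheres, and let the $c_j$ be the vertices of a regular simplex with centroid $0$ and circumradius $\rho$, where $\rho=0$ if $k=1$ and $\rho=1$ otherwise. Give the containers the radius $R>1$ defined by $(R-1)^2=\rho^2+2(n-1)/n$. Averaging the squared container constraints gives $\|x_l\|^2\le2(n-1)/n$, and so

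$$2n(n-1)\le\sum_{l<m}\|x_l-x_m\|^2\le n\sum_l\|x_l\|^2\le2n(n-1).$$

Every constraint is therefore active, and the $x_l$ form a regular simplex orthogonal to all the $c_j$. This arrangement exists in dimension $n+k-2=d+1$, but not in dimension $d$.

In this paper we ask whether the *problem* becomes hard at the point where the *relaxation* fails. The answer depends on whether the number of containers is bounded. For rational data, we prove the following.

- For every fixed $k$, instances with $n\le d-k+3$ can be decided exactly in polynomial time (Theorem 3.6).
- For every fixed $k\ge3$, instances with $n=d-k+4$ are NP-hard (Theorem 4.2).
- For unbounded $k$, instances with $n=d-k+3$ are NP-hard, even with two unit spheres (Theorem 4.3).

Thus, unless P = NP, for each fixed $k\ge3$ the tractable range ends exactly one sphere after the range of the relaxation. The algorithm rests on a structure theorem: if $n\le d-k+3$ and a packing exists, then there is one, with possibly enlarged spheres, in which all but at most $2k+12$ spheres touch every other sphere.

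To our knowledge, no polynomial algorithm for arbitrary radii was known beyond the range of the relaxation, even for $d+2$ spheres in one ball. The closest complexity results are due to Xia, Yang and Wang [16]. They show that maximizing the distance to a point over an intersection of $k$ balls is NP-hard for $k=2d+2$, and polynomial when $k-d$ is fixed. Theorem 4.3 shows that with two free points, $k=d+1$ is already hard. Our reductions adapt the hardness proofs for the width of a simplex [8] and for norm maximization over parallelotopes [3]. The algorithmic part uses equilibrium stresses, a standard tool in the rigidity theory of packings [5].

**Notation.** We put $N=n+k$, and index the spheres by $\mathcal S=\{1,\dots,n\}$ and the containers by $\mathcal C=\{n+1,\dots,N\}$. We write $\beta_l=1/\bar r_l$ and $R_{\min}=\min_jR_j$, and assume that $\bar r_l\le R_{\min}$. The all-ones vector is $\mathbf 1$, the canonical unit vectors are $e_i$, and $t_+=\max\{t,0\}$. The $j$-th column of a matrix $\Omega$ is $\Omega_{\cdot j}$.

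## 2. Preliminaries

It will be useful to let the radii $r_l$ of the spheres vary in $(0,R_{\min}]$. For $j\in\mathcal C$, put $x_j=c_j$ and $r_j=-R_j$. Define the curvatures $b_i=1/r_i$ and the matrix

$$H_{ij}=\frac{b_ib_j}{4}\Big((r_i+r_j)^2-\|x_i-x_j\|^2\Big),\qquad i,j=1,\dots,N,$$

which has unit diagonal. A pair $i\neq j$ is *constrained* if it contains a sphere. The spheres form a packing if and only if $H_{ij}\le0$ for all constrained pairs, and such a pair *touches* if $H_{ij}=0$.

**Lemma 2.1.** *Let $b\in\mathbb R^N$ have nonzero entries, and let $H$ be symmetric with unit diagonal. Then $H$ arises from centers in $\mathbb R^d$ if and only if the form*

$$q_H(\xi)=2\xi^TH\xi-(\mathbf 1^T\xi)^2,\qquad \xi\in b^\perp,$$

*is positive semidefinite of rank at most $d$. In that case $q_H(\xi)=\|\sum_i\xi_ib_ix_i\|^2$.*

**Proof.** The squared distances prescribed by $H$ are $D_{ij}=(r_i+r_j)^2-4r_ir_jH_{ij}$. For $\xi\in b^\perp$, the numbers $y_i=b_i\xi_i$ sum to zero, and $q_H(\xi)=-\frac12\sum_{i,j}D_{ij}y_iy_j$. The claim is therefore Schoenberg's criterion for Euclidean distance matrices [15]. □

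The relaxation of [2] amounts to dropping the rank condition in Lemma 2.1. The next observation parallels Barvinok's improvement of the rank bound by one constraint [1].

**Proposition 2.2.** *The relaxation is tight when $n\le d-k+2$.*

**Proof.** If $n=1$, project the center orthogonally onto $\mathbb R^d$. Otherwise, note that $\dim b^\perp\le d+1$. If $q_H$ is positive definite, decrease $H_{12}$ until it becomes singular. This must happen, since $b^\perp$ contains a vector with $\xi_1=\xi_2=1$. □

We also use a variant of the inversive coordinates of spheres [9,11]. Extend $\mathbb R^d$ orthogonally by three vectors $E,W,W'$ whose only nonzero products are $\langle E,E\rangle=2$ and $\langle W,W'\rangle=1$, and set

$$V_i=\frac{b_i}{\sqrt2}\,x_i+\frac12E+b_iW'+\frac{r_i-b_i\|x_i\|^2}{4}\,W .$$

Direct computation gives

$$\langle V_i,V_j\rangle=H_{ij},\qquad\langle V_i,E\rangle=1,\qquad\langle V_i,W\rangle=b_i .$$

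The map $(x_i,b_i)\mapsto V_i$ smoothly parametrizes the vectors $V$ with $\langle V,V\rangle=\langle V,E\rangle=1$ and $\langle V,W\rangle\ne0$.

Finally, we recall a result of Renegar [14].

**Theorem 2.3.** *Fix $p$. Whether a system of polynomial equations and inequalities in $p$ variables, with rational coefficients, has a real solution can be decided in time polynomial in the number of polynomials, their degrees and their bit size.*

## 3. A polynomial algorithm for $n\le d-k+3$

In Lemmas 3.1–3.4 we assume that (SP) is feasible, that $n\ge5$ and $N\le d+3$, that the $c_j$ are affinely independent, and that $\beta_1<\dots<\beta_n$. Fix $\varepsilon>0$ and $L\ge\beta_n$, and let $f(t)=(t+L)^2+t_+^2/\varepsilon$. Consider the problem

$$\text{(AUX)}\qquad \min\ \sum_{l\in\mathcal S}f(b_l-\beta_l)\quad\text{over all packings of $n$ spheres with variable radii.}$$

The minimum is attained and is at most $nL^2$. Every packing has $f'(b_l-\beta_l)>0$, and also $b_l>1/R_{\min}$, because $n\ge2$.

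A *stress* of a packing is a symmetric $N\times N$ matrix $\Omega$ such that $\Omega_{ij}\ge0$ and $\Omega_{ij}H_{ij}=0$ for all constrained pairs, and

$$\sum_j\Omega_{ij}V_j=\alpha_iE-\gamma_iW,\qquad i=1,\dots,N,\tag{3.1}$$

for some $\alpha,\gamma\in\mathbb R^N$. It is *normalized* if $\gamma_l=f'(b_l-\beta_l)$ for all $l\in\mathcal S$. Put $s_j=\langle V_j,W'\rangle$. Taking products in (3.1) gives

$$\Omega\mathbf 1=2\alpha,\quad\Omega b=0,\quad\Omega s=-\gamma,\quad\sum_j\Omega_{ij}b_jx_j=0,\quad\Omega H=\alpha\mathbf 1^T-\gamma b^T.\tag{3.2}$$

In particular, each row of $\Omega\,\mathrm{diag}(b)$ is an affine dependence among the centers. For a sphere $l$, complementarity and (3.2) give

$$\Omega_{ll}=\alpha_l-\gamma_lb_l,\qquad 2\gamma_lb_l^2=\sum_{j\ne l}\Omega_{lj}(b_l+b_j).\tag{3.3}$$

**Lemma 3.1.** *Every minimizer of (AUX) has a normalized stress. Some minimizer has a normalized stress such that*

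(i) *$\Omega\succeq0$ or $\operatorname{rank}\Omega\le2$;*

(ii) *if $\Omega_{ii}<0$, then at most two constrained pairs containing $i$ fail to touch.*

**Proof.** We first show that a stress with $\gamma_l=0$ for all spheres is zero. All factors $b_l+b_j$ in (3.3) are positive, so the rows of the spheres vanish. The remaining rows give affine dependences among the $c_j$, so they vanish too.

Now let the containers move, subject to their given curvatures and the given values $\bar H_{ij}$, $i,j\in\mathcal C$. This only allows rigid motions of the containers. In the variables $V_i$, the Fritz John conditions at a minimizer yield a stress with $\gamma_l=\lambda_0f'(b_l-\beta_l)$ and $\lambda_0\ge0$. If $\lambda_0=0$, all multipliers would vanish by the previous paragraph. This proves the first assertion.

For the second, minimize

$$\Psi_\mu=\sum_lf(b_l-\beta_l)+\mu\sum_{\text{constrained pairs}}(H_{ij})_+^2+\mu\sum_{\text{container pairs}}(H_{ij}-\bar H_{ij})^2$$

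over all centers and all sphere curvatures $b_l\ge1/R_{\min}$. Up to rigid motions, the minimizers are bounded, and along a sequence $\mu\to\infty$ they converge to a minimizer of (AUX). The bounds on $b_l$ are eventually inactive. Stationarity then gives (3.1) for a matrix $\Omega^\mu$ with off-diagonal entries $\partial\Psi_\mu/\partial H_{ij}$, and with $\gamma_l=f'(b_l-\beta_l)$.

These matrices are bounded, since otherwise a limit of $\Omega^\mu/\|\Omega^\mu\|$ would be a nonzero stress with $\gamma_l=0$ for all spheres. Hence a subsequence converges to a normalized stress $\Omega$.

If the centers minimizing $\Psi_\mu$ affinely span $\mathbb R^d$, then $\operatorname{rank}\Omega^\mu\le N-1-d\le2$. Otherwise we use the rank-deficiency argument familiar from [4]. Let $\nu$ be a unit normal to their affine hull, and move each $x_i$ to $x_i+\sqrt t\,y_i\nu$. Squared distances increase by $t(y_i-y_j)^2$. Since $\Omega^\mu b=0$, the derivative of $\Psi_\mu$ at $t=0$ is

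$$\frac14\sum_{i,j}\Omega^\mu_{ij}\,b_iy_i\,b_jy_j .$$

This is nonnegative for every $y$, so $\Omega^\mu\succeq0$. Property (i) follows in the limit.

Suppose that three constrained pairs containing $i$ fail to touch in the limit. For large $\mu$, their penalties vanish near the minimizer of $\Psi_\mu$. There remain $N-4<d$ other indices $j$, so some unit vector $\nu$ is orthogonal to all the corresponding vectors $x_j-x_i$. Moving only $x_i$, by $\sqrt t\,\nu$, gives the derivative $\Omega^\mu_{ii}b_i^2/4\ge0$. This proves (ii). □

Call a sphere *tied* if another sphere has the same curvature.

**Lemma 3.2.** *In every minimizer of (AUX), $b_1\le\dots\le b_n$, and at most four spheres are tied.*

**Proof.** If $l<m$ and $b_l>b_m$, exchanging the two labels lowers the objective, because $f$ is strictly convex. This proves the ordering.

Translate so that one container is centered at $0$, and let $u_i$ be the component of $x_i$ orthogonal to all the $c_j$. By (3.2), $\sum_j\Omega_{ij}b_ju_j=0$ for all $i$. Since $\gamma=-\Omega s$, and $u_j=0$ for containers, every minimizer satisfies

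$$\sum_{l\in\mathcal S}f'(b_l-\beta_l)\,b_lu_l=0 .$$

If $b_l=b_m$, exchanging the two labels gives another minimizer. Subtracting the two identities and using $\beta_l\ne\beta_m$, we find that $u_l=u_m$.

Suppose that $b_l=b_m$ and that the affine hull of all the centers has a unit normal $\nu$. Replace $x_l$ and $x_m$ by

$$\tfrac12(x_l+x_m)\pm\tfrac12\|x_l-x_m\|\,\nu .$$

The squared distance from either new point to any other center is the average of the two old squared distances. We obtain a minimizer with $b_l=b_m$ and $u_l\ne u_m$, which is impossible.

Thus, if there is a tie, the centers affinely span $\mathbb R^d$, and their affine dependences form a space of dimension at most two. Each equality $u_l=u_m$ gives a dependence whose restriction to $\mathcal S$ is $e_l-e_m$. Five or more tied spheres would give three independent ones. □

From now on, fix a minimizer and a normalized stress satisfying (i) and (ii). Since $\gamma_l>0$ and $\gamma=-\Omega s$, the row of every sphere is nonzero.

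**Lemma 3.3.** *There is a set $K\subseteq\mathcal S$ with $|K|\le2k+12$, containing the tied spheres, such that every sphere outside $K$ touches all other spheres. Moreover:*

(a) *if $\Omega\succeq0$, then $K$ can be taken to be the set of tied spheres;*

(b) *otherwise $\operatorname{rank}\Omega=2$, and every sphere outside $K$ touches each container $j$ with $\Omega_{\cdot j}\ne0$.*

**Proof.** Let $l\ne m$ be spheres with $\Omega_{lm}=0$, which holds in particular if they do not touch. Then

$$\alpha_l-\gamma_lb_m=(\Omega H)_{lm}\le\Omega_{ll}H_{lm}.$$

Combined with (3.3), this gives

$$\gamma_l(b_l-b_m)+\Omega_{ll}(1-H_{lm})\le0.\tag{3.4}$$

Hence $b_l\ge b_m$ implies $\Omega_{ll}\le0$, and $b_l>b_m$ implies $\Omega_{ll}<0$. If $\Omega\succeq0$, then $\Omega_{ll}>0$ for every sphere, so all pairs of spheres touch. This proves (a).

Otherwise, write $\Omega_{ij}=S(g_i,g_j)$, where $S$ is a nondegenerate symmetric form on a space of dimension $\operatorname{rank}\Omega\le2$. The vectors $g_l$ of the spheres are nonzero and have pairwise nonnegative products. A negative definite $S$ admits at most four such vectors, so $S$ has signature $(1,1)$.

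The vectors with $S(g,g)<0$ form two convex cones, and two vectors in the same cone have a negative product. Thus at most two spheres have $\Omega_{ll}<0$. By (3.4), each of the two null lines of $S$ contains the vector of at most one untied sphere.

Let $K$ consist of the tied spheres, the spheres with $\Omega_{ll}\le0$, and the spheres that fail to touch some $i$ with $\Omega_{ii}<0$. By Lemmas 3.1(ii) and 3.2,

$$|K|\le4+4+2(k+2).$$

Let $l\notin K$. If $l$ failed to touch a sphere $m$, then by (3.4) one of the two would have a negative diagonal entry, which would put $l$ in $K$. If $l$ fails to touch a container $j$, then $S(g_l,g_j)=0$, $S(g_l,g_l)>0$ and $S(g_j,g_j)\ge0$. In signature $(1,1)$, this forces $g_j=0$. □

It remains to control the gaps between the spheres and the containers. For $l\in\mathcal S$, let

$$a_l=(-H_{lj})_{j\in\mathcal C}\in\mathbb R^k_+ .$$

An *interval* of a set $F\subseteq\mathcal S$ is a set of consecutive elements of $F$.

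**Lemma 3.4.** *There is a packing with the curvatures of the fixed minimizer and a set $K$ of at most $2k+12$ spheres with the following properties. Every sphere in $F=\mathcal S\setminus K$ touches all other spheres, and $F$ splits into at most $2^{k+1}$ intervals, on each of which $(b_l,a_l)$ is an affine function of $\beta_l$.*

**Proof.** Start with $K$ from Lemma 3.3. Let $A$ be the matrix with rows $a_l^T$, $l\in F$. The last identity in (3.2) gives

$$\Omega_{\cdot l}=\alpha-b_l\gamma+\sum_{j\in\mathcal C}a_{lj}\Omega_{\cdot j},\qquad l\in F.\tag{3.5}$$

By (3.2) and Lemma 2.1, the range of $\Omega$ lies in the kernel of $q_H$. For a matrix $\tilde A$ of the same size as $A$, let $H(\tilde A)$ be obtained from $H$ by replacing $A$ with $\tilde A$ symmetrically, and write $q^{\tilde A}=q_{H(\tilde A)}$. Define the compact sets

$$\mathcal P=\{\tilde A\in\mathbb R_+^{F\times\mathcal C}:\ \tilde A^T\mathbf 1=A^T\mathbf 1,\ \tilde A^Tb_F=A^Tb_F\},\qquad\mathcal A=\{\tilde A\in\mathcal P:\ \tilde A^T\tilde A\preceq A^TA\}.$$

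A zero column of $A$ is zero throughout $\mathcal P$.

*Step 1: every $\tilde A\in\mathcal A$ preserves semidefiniteness.* Let $\Pi$ be the orthogonal projector of $\mathbb R^F$ onto $\{\mathbf 1,b_F\}^\perp$. Write $\xi\in b^\perp$ as $\xi^0+\eta$, where $\eta=\Pi\xi_F$ is extended by zeros. Then

$$q^{\tilde A}(\xi)=q_H(\xi^0)+2\|\eta-\Pi\tilde A\xi_{\mathcal C}\|^2-2\|\Pi\tilde A\xi_{\mathcal C}\|^2.\tag{3.6}$$

Since $(I-\Pi)\tilde A=(I-\Pi)A$, we have $\tilde A^T\Pi\tilde A\preceq A^T\Pi A$. The minimum of (3.6) over $\eta$ is therefore at least the corresponding minimum for $A$. Hence $q^{\tilde A}\succeq0$.

*Step 2: every $\tilde A\in\mathcal A$ preserves the kernel.* We claim that

$$q^{\tilde A}(\xi)=0\quad\text{and}\quad\tilde A\xi_{\mathcal C}=A\xi_{\mathcal C}\qquad\text{for all }\xi\in\operatorname{range}\Omega.\tag{3.7}$$

In case (b) of Lemma 3.3, $\tilde A\xi_{\mathcal C}=A\xi_{\mathcal C}=0$, and the claim follows. In case (a), write $\Omega=\sum_p\xi^p(\xi^p)^T$, where the $\xi^p$ span the range of $\Omega$. By complementarity,

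$$\sum_pq^{\tilde A}(\xi^p)=-4\sum_{l\in F,\,j\in\mathcal C}\Omega_{lj}\tilde a_{lj}\le0 .$$

By Step 1, the range of $\Omega$ lies in the kernel of $q^{\tilde A}$. A vector in this range minimizes (3.6) over $\eta$ for both $A$ and $\tilde A$. Thus $\Pi\tilde A\xi_{\mathcal C}=\Pi A\xi_{\mathcal C}$, which proves (3.7).

*Step 3: a piecewise affine choice.* Let $\tilde A$ have the least Frobenius norm in $\mathcal A$. Suppose that $l<m<p$ lie in $F$ and that $\tilde a_l$ and $\tilde a_p$ have the same support. By Lemma 3.2, $b_m=\lambda b_l+(1-\lambda)b_p$ for some $\lambda\in(0,1)$. Put

$$\omega=e_m-\lambda e_l-(1-\lambda)e_p,\qquad\delta=\tilde A^T\omega .$$

For small $t>0$, the matrix $\tilde A-t\omega\delta^T$ is nonnegative. Indeed, row $m$ is a convex combination of the three old rows, and rows $l$ and $p$ change by positive multiples of $\delta$, which is nonnegative outside their common support. This matrix lies in $\mathcal P$, and its Gram matrix is

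$$\tilde A^T\tilde A-(2t-t^2\|\omega\|^2)\,\delta\delta^T .$$

Minimality forces $\delta=0$. Consequently, the rows with a given support form an interval, on which $\tilde a_l$ is affine in $b_l$. There are at most $2^k$ such intervals.

By (3.7), we may replace $a_l$ with $\tilde a_l$ in (3.5). Hence $\gamma_l=-s^T\Omega_{\cdot l}$ is also affine in $b_l$ on each interval. Split each interval into two according to whether $\gamma_l>f'(0)$. The function $f'$ is affine with positive slope on each side of $0$. Since $\gamma_l=f'(b_l-\beta_l)$, it follows that $\beta_l$ is affine in $b_l$ on each part. The $\beta_l$ are distinct, so this relation can be inverted, and $(b_l,\tilde a_l)$ is affine in $\beta_l$.

*Step 4: the rank.* We have $\dim b^\perp\le d+2$ and $\Omega\ne0$. By (3.7), $q^{\tilde A}$ has rank at most $d$ unless $N=d+3$ and $\operatorname{rank}\Omega=1$.

In that remaining case, $\Omega=\xi\xi^T$ and $|K|\le4$. Since $\xi_l\ne0$ for all spheres, complementarity shows that column $j$ of $A$ vanishes whenever $\xi_j\ne0$. Then (3.5) gives $\xi_F\in\operatorname{span}\{\mathbf 1,b_F\}$. It follows that $H(\hat A)\xi=H\xi$ for all $\hat A\in\mathcal P$, so $\xi$ lies in the kernel of every $q^{\hat A}$.

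The original packing lies in $\mathbb R^d$, so $q_H$ has a kernel vector $\xi'$ independent of $\xi$. The affine function $\hat A\mapsto q^{\hat A}(\xi')$ vanishes at $A$, and is therefore nonpositive at some vertex $\hat A$ of $\mathcal P$. This vertex has at most two nonzero entries in each column.

The form induced on $b^\perp/\mathbb R\xi$ is positive semidefinite at $\tilde A$ and is not positive definite at $\hat A$. At some point $(1-\theta)\tilde A+\theta\hat A$ of the segment, it is thus positive semidefinite and singular. Use this matrix instead of $\tilde A$, and add the at most $2k$ nonzero rows of $\hat A$ to $K$. The other rows are $(1-\theta)\tilde a_l$, which are still piecewise affine.

In all cases, Lemma 2.1 gives a packing in $\mathbb R^d$. The container block of $H$ has not changed, so a rigid motion puts the containers in their given position. □

We can now remove the auxiliary assumptions.

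**Theorem 3.5.** *Let $n\le d-k+3$ and $\beta_1\le\dots\le\beta_n$. If (SP) is feasible, then there are a packing with radii $r_l\ge\bar r_l$ and a set $K$ of at most $2k+12$ spheres such that*

(i) *every sphere outside $K$ touches all other spheres;*

(ii) *$\mathcal S\setminus K$ splits into at most $2^{k+1}$ intervals, on each of which $(b_l,a_l)$ is an affine function of $(\beta_l,l)$.*

**Proof.** If $n\le4$, take $K=\mathcal S$. Otherwise $k\le d-2$. For $\varepsilon\in(0,1)$, move the $c_j$ by at most $\varepsilon$ into affinely independent position, increase each $R_j$ by $\varepsilon$, and replace $\beta_l$ with $\beta_l+\varepsilon l$. The new instance is feasible. Apply Lemma 3.4 to it, with the same $\varepsilon$ in $f$ and with $L=\beta_n+n$. The bound on the value of (AUX) gives

$$b_l\le\beta_l+\varepsilon l+L\sqrt{n\varepsilon}.$$

Along a sequence $\varepsilon\to0$, the set $K$ and the intervals are constant, and the packings converge to a packing in the original containers with $b_l\le\beta_l$. Properties (i) and (ii) hold along the sequence. They pass to the limit because, for fixed $K$ and fixed intervals, they define a linear subspace of pairs $(b,H)$. □

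**Theorem 3.6.** *For every fixed $k$, rational instances of (SP) with $n\le d-k+3$ can be decided exactly in polynomial time.*

**Proof.** Enumerate the $n^{O(2^k)}$ choices of $K$ and of the intervals. For each choice, take as unknowns the coefficients of the affine functions in Theorem 3.5, the curvatures in $K$, and the entries of $H$ on constrained pairs within $K\cup\mathcal C$. These $O(k2^k)$ unknowns determine $b$ and $H$. Impose

$$1/R_{\min}\le b_l\le\beta_l\quad(l\in\mathcal S),\qquad H_{ij}\le0\quad\text{for constrained pairs}.$$

Let $Q$ be the matrix of $q_H$ in the basis $b_Ne_i-b_ie_N$, $i<N$, and write

$$\det(tI+Q)=\sum_ip_i\,t^{N-1-i}.$$

Then $Q\succeq0$ and $\operatorname{rank}Q\le d$ if and only if all $p_i$ are nonnegative and $p_i=0$ for $i>d$. Impose these conditions as well. The $p_i$ are polynomials of degree $O(N)$ in a fixed number of variables, and can be computed in polynomial time by interpolation. Theorem 2.3 therefore decides each system in polynomial time.

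If (SP) is feasible, one of the systems is solvable by Theorem 3.5. Conversely, by Lemma 2.1, any solution gives a packing with radii at least $\bar r_l$, and hence a solution of (SP). □

## 4. Hardness results

Both reductions start from PARTITION: given positive integers $a_1,\dots,a_m$, decide whether $\sum_j\pm a_j=0$ for some choice of signs.

### 4.1. A fixed number of containers

The idea is to hold the spheres in a rigid simplex, as in Example 1.1, and to ask whether this simplex can be rotated to fit between two further containers. This leads to a partition problem with two moments. Related moment versions of subset sum are studied in [7].

**Lemma 4.1.** *Given rationals $v_1,\dots,v_n$, with $n\ge4$ and not all equal, it is NP-hard to decide whether some $\sigma\in\{\pm1\}^n$ satisfies*

$$\sum_l\sigma_l=\sum_l\sigma_lv_l=\sum_l\sigma_lv_l^2=0.\tag{4.1}$$

**Proof.** Put $B=10\max_ja_j$, $t_j=B^j$, $p_j=B^{m+j}$ and $y_j=a_j/t_j$. For each $j$, take the four numbers

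$$p_j\pm(t_j+y_j),\qquad p_j\pm(t_j-y_j).$$

In the sequence $p_m,\dots,p_1,t_m,\dots,t_1,y_1,\dots,y_m$, each term is at least ten times the next. The sum $\sum\sigma_lv_l$ is a combination of these terms with coefficients in $\{0,\pm2,\pm4\}$, so it vanishes only if all the coefficients do. This happens exactly when, for each $j$, the first pair has a common sign $\epsilon_j$ and the second pair has the sign $-\epsilon_j$. In that case $\sum\sigma_l=0$ and $\sum\sigma_lv_l^2=8\sum_j\epsilon_ja_j$. □

**Theorem 4.2.** *For every fixed $k\ge3$, deciding (SP) is NP-hard on rational instances with $n=d-k+4$.*

**Proof.** Condition (4.1) is invariant under translating and scaling the $v_l$. We may thus assume that $\sum v_l=0$ and $0<\sum|v_l|\le1/(6n)$. Give the spheres curvatures $b_l=1+v_l$, and put

$$s=\|v\|^2,\qquad\kappa=\Big(2\Big/\sum_l(b_l-\tfrac12)^2\Big)^{1/2}\le\sqrt2,\qquad h_l=\kappa(b_l-\tfrac12).$$

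Then $\|h\|^2=2$. Since $\sum|v_l|<\frac12$, condition (4.1) is equivalent to

$$\sum_l\sigma_lh_l=\sum_l\sigma_lh_lb_l=0.\tag{4.2}$$

*The Gram matrix.* Let $\rho=0$ if $k=3$ and $\rho=1$ otherwise. For a parameter $R$, put $P=R^2-\rho^2$ and

$$G=2I+Pbb^T-R(\mathbf 1b^T+b\mathbf 1^T)-\mathbf 1\mathbf 1^T\in\mathbb R^{n\times n}.$$

This matrix acts as $2I$ on $\{\mathbf 1,v\}^\perp$. On the remaining plane, in the basis $\mathbf 1/\sqrt n,\ v/\sqrt s$, it acts as

$$M=\begin{pmatrix}2+n(P-2R-1)&\sqrt{ns}\,(P-R)\\ \sqrt{ns}\,(P-R)&2+sP\end{pmatrix}.$$

The determinant of $M$ is a quadratic polynomial in $R$, negative at $R=2.1$ and positive at $R=3$. Fix $R$ to be its root in between.

Then $G\succeq0$ has rank $n-1$, and its kernel is spanned by $(2+sP)\mathbf 1-n(P-R)v$. Every entry of this vector is at least $1$, because $0<P-R<6$. Let $z$ be its normalization, and complete $z$ to an orthonormal basis $z,z'$ of $\operatorname{span}\{\mathbf 1,b\}$. The eigenvalue belonging to $z'$ is $\lambda=\operatorname{Tr}M\ge2+sP$. The pseudoinverse of $G$ therefore satisfies

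$$2G^+=I-zz^T-(1-2/\lambda)\,z'z'^T.\tag{4.3}$$

*The containers.* Write $\mathbb R^d=\mathbb R^{n-1}\times\mathbb R^{k-3}$. Take $k-2$ *main* containers of radius $R$. Their centers $c_j$ are the vertices of a regular simplex in the second factor, with centroid $0$ and circumradius $\rho$.

Let $\tau\ge\kappa/10$ be the positive root of

$$(1-\kappa^2/4)\tau^2-\kappa(R-2)\tau-\rho^2=0,$$

and let $\nu$ be a coordinate unit vector of the first factor. Take two *side* containers with centers $\pm\tau\nu$ and radius $R'=R+\kappa\tau/2$. The choice of $\tau$ gives

$$(R'-r_l)^2-(R-r_l)^2+\rho^2-\tau^2=2\tau r_lh_l .$$

Hence, when $\|x_l\|^2=(R-r_l)^2-\rho^2=r_l^2G_{ll}$, the two side constraints are equivalent to

$$|b_l\,\nu^Tx_l|\le h_l.\tag{4.4}$$

To obtain rational data, round each container center to within $\varepsilon$, and round each container radius up by an amount between $\varepsilon$ and $2\varepsilon$. Each rounded container includes the exact one, and lies in the exact one enlarged by $3\varepsilon$.

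*A solution of (4.2) gives a packing.* Let $\xi_l=\sigma_lh_l$, so that $G\xi=2\xi$ and $\|\xi\|^2=2$. Factor $G=UU^T$ with $U\in\mathbb R^{n\times(n-1)}$. The vector $U^T\xi/2$ has unit length and is mapped to $\xi$ by $U$. After a rotation, we may assume that it equals $\nu$.

Let $b_lx_l$ be the $l$-th row of $U$, placed in the first factor. By the definition of $G$, the spheres touch each other and the exact main containers. They also satisfy (4.4), so they form a packing.

*A packing gives a solution of (4.2).* Below, $O(\cdot)$ hides factors bounded by $2^{\mathrm{poly}(\text{input size})}$, independently of $\varepsilon$. Take a packing in the rounded containers, and let $\tilde G$ be the Gram matrix of the vectors $b_lx_l$.

Averaging the squared main constraints gives $\tilde G_{ll}\le G_{ll}+O(\varepsilon)$. The non-overlap constraints then give $\tilde G_{lm}\le G_{lm}+O(\varepsilon)$ for $l\ne m$. Since $z$ is positive and $z^T\tilde Gz\ge0=z^TGz$, we conclude that

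$$\tilde G=G+O(\varepsilon).$$

The main constraints now give $c_j^Tx_l\ge-O(\varepsilon)$ for every $j$. As $\sum_jc_j=0$, the component of $x_l$ in the second factor is $O(\varepsilon)$.

Let $U\in\mathbb R^{n\times(n-1)}$ have as rows the components of the vectors $b_lx_l$ in the first factor. Then $UU^T=G+O(\varepsilon)$, so $(G^+)^{1/2}UU^T(G^+)^{1/2}$ is within $O(\varepsilon)$ of a projector of rank $n-1$. Its nonzero eigenvalues are those of $U^TG^+U$, and therefore $U^TG^+U=I+O(\varepsilon)$.

For $\xi=U\nu$, this gives $\xi^TG^+\xi=1+O(\varepsilon)$. By (4.3) and $\|h\|^2=2$,

$$\sum_l(h_l^2-\xi_l^2)+(z^T\xi)^2+(1-2/\lambda)(z'^T\xi)^2=O(\varepsilon).$$

The side constraints give $|\xi_l|\le h_l+O(\varepsilon)$, as in (4.4). Every term on the left is thus at least $-O(\varepsilon)$, and so every term is $O(\varepsilon)$.

With $\sigma_l=\operatorname{sign}\xi_l$, we have $\xi_l=\sigma_lh_l+O(\varepsilon)$, and both sums in (4.2) are $O(\sqrt\varepsilon)$. After division by $\kappa$, these sums are rationals of polynomial bit size. They vanish if $\varepsilon=2^{-\mathrm{poly}(\text{input size})}$ is small enough, and the rounded instance can be computed to this precision in polynomial time. □

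### 4.2. An unbounded number of containers

The last result shows that $k$ must be bounded in Theorem 3.6, unless P = NP.

**Theorem 4.3.** *It is NP-hard to decide whether two unit spheres fit in the intersection of $d+1$ balls in $\mathbb R^d$ with rational data.*

**Proof.** Pad the PARTITION vector $a$ with zeros so that its length $d\ge4$ is a perfect square. Let $T=I+aa^T/\|a\|^2$ and $g_j=\sqrt d\,Te_j$, so that $\|g_j\|\ge2$.

The first container has center $0$ and radius $2$. It forces the two centers to be $\pm x$ with $\|x\|=1$. For $j=1,\dots,d$, put $\tau_j=1/(\|g_j\|^2-9/4)$, and add the container with center $\tau_jg_j$ and radius $2+3\tau_j/2$. Expanding the squares shows that both spheres lie in this container if and only if $|g_j^Tx|\le1$.

A packing therefore exists if and only if $y=\sqrt d\,Tx$ lies in $[-1,1]^d$ for some unit vector $x$. Since

$$\|y\|^2=d\left(1+3\frac{(a^Tx)^2}{\|a\|^2}\right),$$

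this happens exactly when $a^Tx=0$ and $\sqrt d\,x\in\{\pm1\}^d$. □

**Remark 4.4.** Both reductions establish NP-hardness only in the weak sense. Theorem 4.2 needs three containers, and we leave open the complexity of the case $n=d-k+4$ for $k=1$ and $k=2$.
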